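# A Direct Proof of the Regret Bound for Data Admission and Retention in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Active-Constraint Drift-Plus-Penalty (ACDPP) policy of Zhao and Liang for streaming federated learning. Their main guarantee states that, for fixed parameters $V$ and $\rho$, the regret against a costless oracle is $O(T/V)+O(1/(1-\rho))+O(\log T)$. We prove it by summing two elementary per-round inequalities, with no Lyapunov function, surrogate penalty, or auxiliary policy. The proof yields the explicit bound $O(1/(1-\rho)+\sqrt{T\log T})$ on every sample path and for every $V$. We also show that the term $\sqrt{T\log T}$ is unavoidable whenever samples are reused. The original rate therefore does not hold uniformly in $V$, and we determine exactly which horizon-dependent parameters preserve it. Finally, we bound the sampling-cost violation independently of the horizon.

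## 1 Introduction

In streaming federated learning (FL), clients acquire training samples over time, pay for each of them, and can store only a few. Keeping a sample for several rounds fills the buffers cheaply, but it slows the growth of the number of distinct samples. A basic question is how much this reuse loses against an oracle that receives fresh data for free.

Zhao and Liang [1] address this question with the ACDPP policy. Clients keep each sample for $K$ rounds. The server chooses the number of new samples by a drift-plus-penalty rule with weight $V$, inside an interval that contracts at a geometric rate $\rho$. Their main guarantee [1, Theorem 2] is that, for any fixed $V>0$ and $\rho\in(0,1)$,

$$
\mathrm{Reg}(T)=O\!\left(\frac TV\right)+O\!\left(\frac1{1-\rho}\right)+O(\log T).\tag{1}
$$

Their argument passes through three intermediate quantities and uses four lemmas, each with its own appendix.

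We observe that the contracting interval already controls the regret, whichever point the server selects in it. The policy can thus be compared with the oracle directly. Our contributions are the following.

- We give a short, self-contained proof of (1) with explicit constants (Theorem 1). It makes no assumption on the costs. It also gives sublinear regret for fixed $V$, where the right side of (1) is linear in $T$.
- We show that the same interval bounds the sampling-cost violation by a constant for fixed $\rho$ (Theorem 2). This strengthens the fixed-parameter guarantee of [1, Theorem 3].
- We determine the regret up to an additive $O(1/(1-\rho)+\log T)$ (Theorem 3). This is not needed for (1). It shows that the constants in (1) cannot all be independent of $V$ when $K\ge2$, and it corrects Lemma 4 and Remark 1 of [1].

## 2 Related Work

### 2.1 Streaming Federated Learning

Marfoq et al. [2] bound the error of FL on data streams through an effective sample size, a notion familiar from survey sampling [3]. Zhao and Liang [1] build on that analysis. The model, policy, learning bound, and oracle below are all theirs, and their argument is the only earlier one for (1) that we know.

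Two of our ingredients have precedents. The geometric deficit of the buffer is also summed in [1, Appendix D], there to bound the penalty of a comparison policy. We apply that idea to the regret itself. The fact that a bounded ratio between weights bounds the effective sample size from below is standard; see Gandy and Lau [4, Lemma 2]. We derive the crude form that we need.

### 2.2 Lyapunov Optimization

The drift-plus-penalty method [5] bounds a penalty by comparing each decision with that of a feasible reference policy. This comparison produces the term $T/V$ in [1]. It requires the current cost to be independent of the virtual queue, together with a bound on the second-order drift term. Our proof omits the comparison and needs neither condition.

## 3 Preliminaries

### 3.1 Network Model and Policy

**Retention.** Buffers start empty. In round $t$, the clients admit a total of $\Lambda(t)$ samples. Each is used in rounds $t,\dots,t+K-1$ and then discarded. The numbers of stored samples and of distinct samples seen are

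$$
n(t)=\sum_{s=\max\{1,t-K+1\}}^{t}\Lambda(s),\qquad N(t)=\sum_{s=1}^t\Lambda(s).
$$

**Admission.** Let $\bar B$ be the total buffer budget. As in [1], the target admission level $\bar\Lambda$ satisfies $K\bar\Lambda=\bar B$. We call a sequence of sample counts *admissible* if

$$
\bar\Lambda(1-\rho^t)\le\Lambda(t)\le\frac{\bar\Lambda}{1-\rho^t},\qquad t=1,\dots,T.\tag{2}
$$

These counts are positive integers, so $n(t)\ge1$ and $N(t)\ge t$. Remark 1 covers fractional admissions.

Given the per-sample cost $c(t)\ge0$ and the per-round budget $C$, ACDPP minimizes $Z(t)(c(t)\Lambda(t)-C)+Vp(t)$ subject to (2). Here $Z(t)$ is a virtual queue with $Z(1)=0$, and $p(t)$ is a surrogate penalty. Our theorems use only that the resulting sequence is admissible.

**Effective sample size.** Let $A_i\in\{1,\dots,K\}$ count the uses of sample $i$ up to round $t$, and set

$$
N_{\rm eff}(t)=\frac{(\sum_iA_i)^2}{\sum_iA_i^2}.
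$$

This is the quantity $N(t)\widetilde{\mathcal V}(t)$ of [1]. Since $A_i^2\le KA_i$,

$$
N_{\rm eff}(t)\ge\frac1K\sum_iA_i\ge\frac{N(t)}K.\tag{3}
$$

### 3.2 Problem Formulation

Let $D$ be the diameter of the parameter set, $\sigma^2$ the gradient-variance bound, and $\eta$ the stepsize. The loss takes values in $[0,B]$ with $B>0$, and the loss class has pseudo-dimension $d\ge1$. Define

$$
f(u)=D\sigma\sqrt{[u]^+}+\eta\sigma^2u,\qquad
\psi(y)=\sqrt{\frac dy\Big[1+\log\frac yd\Big]^+},\qquad
g(t)=\psi(N(t))\sqrt{\frac{N(t)}{N_{\rm eff}(t)}}.
$$

The learning bound of [1] is

$$
\bar{\mathcal E}_T=\sum_{t=1}^T\left[f\!\left(\frac1{n(t)}-\frac1{N_{\rm eff}(t)}\right)+10B\,g(t)+C_2\right],
$$

where $C_2$ does not depend on admissions or retention. We have inserted positive parts because the radicands in [1] can be negative in early rounds. They change nothing where the original expression is real.

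The oracle replaces all $\bar B$ samples in every round, so it has $n(t)=\bar B$ and $N(t)=N_{\rm eff}(t)=\bar Bt$. The regret is defined in [1] as the policy's value of $\bar{\mathcal E}_T$ minus the oracle's:

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\delta(t)+10B\big(g(t)-\psi(\bar Bt)\big)\Big],\tag{4}
$$

where

$$
\delta(t)=f\!\left(\frac1{n(t)}-\frac1{N_{\rm eff}(t)}\right)-f\!\left(\frac{1-1/t}{\bar B}\right).
$$

Our estimates of (4) hold on every sample path, and hence also in expectation.

The regret thus compares two bounds, not two actual risks. We do not use the statement that $\bar{\mathcal E}_T$ dominates the cumulative excess risk [1, Theorem 1]. That statement is immediate if its constant $C_2$, which is charged in every round, is taken to be at least $B+\eta\sigma^2$: every summand is then at least $B$. We make no claim about smaller $C_2$.

## 4 Performance Guarantees

We first prove the regret bound, then treat the sampling cost, and finally examine sharpness. Throughout, write

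$$
h=\frac1{1-\rho},\qquad \epsilon_t=\rho^{[t-K]^+},\qquad f_0=f(1/\bar B).
$$

For every real $r$, both $r$ and $\sqrt{[r]^+}$ lie between $1$ and $r$. Therefore

$$
f_0\min\{1,r\}\le f(r/\bar B)\le f_0\max\{1,r\}.\tag{5}
$$

### 4.1 Regret Guarantee

**Theorem 1.** *For every $T\ge1$, every $\rho\in(0,1)$, and every admissible sequence,*

$$
\mathrm{Reg}(T)\le\frac{f_0\bar BK}{1-\rho}+f_0\log(eT)+20B\sqrt{Kd\,T\log(eT)}.\tag{6}
$$

*In particular, ACDPP with any $V>0$ satisfies (1), in the explicit form*

$$
\mathrm{Reg}(T)\le10B\sqrt{Kd}\;\frac TV+\frac{f_0\bar BK}{1-\rho}+\big(f_0+10BV\sqrt{Kd}\big)\log(eT).\tag{7}
$$

*Proof.* We have $n(t)\ge\bar B(1-\epsilon_t)$. For $t\le K$ the right side is zero, and for $t>K$ the buffers hold $K$ batches, each of size at least $\bar\Lambda(1-\epsilon_t)$. Since $n(t)\ge1$,

$$
\frac{\bar B}{n(t)}=1+\frac{\bar B-n(t)}{n(t)}\le1+\bar B\epsilon_t.
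$$

Applying (5) to the two terms of $\delta(t)$ gives

$$
\delta(t)\le f_0(1+\bar B\epsilon_t)-f_0\Big(1-\frac1t\Big)=f_0\Big(\bar B\epsilon_t+\frac1t\Big).\tag{8}
$$

Next, $N(t)\ge t$ and $\log(ey)/y$ decreases for $y\ge1$. Hence (3) gives

$$
g(t)^2\le Kd\,\frac{\log(eN(t))}{N(t)}\le Kd\,\frac{\log(et)}t.\tag{9}
$$

Insert (8) and (9) into (4) and drop the nonpositive term $-\psi(\bar Bt)$. The sums

$$
\sum_{t\ge1}\epsilon_t=K+h-1\le Kh,\qquad\sum_{t\le T}\frac1t\le\log(eT),\qquad\sum_{t\le T}\frac1{\sqrt t}\le2\sqrt T
$$

yield (6). Finally, $2\sqrt{T\log(eT)}\le T/V+V\log(eT)$ yields (7). ∎

No coefficient in (7) depends on $\rho$, and only the last depends on $V$. Section 4.3 shows that some dependence on $V$ is necessary.

**Remark 1.** Suppose that admissions are relaxed to real numbers, with sums over samples weighted accordingly. If all $\Lambda(t)\ge1$, nothing changes. In general, (2) gives $n(t)\ge a$ and $N(t)/a\ge t$, where $a=\min\{1,\bar\Lambda(1-\rho)\}$. Then (8) and (9) hold with their final bounds divided by $a$, and so do (6) and (7). Thus (1) still holds for fixed $V$ and $\rho$.

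### 4.2 Sampling-Cost Guarantee

The upper endpoint in (2) controls the violation

$$
\mathrm{Vio}^{\rm S}(T)=\Big[\sum_{t=1}^T\mathbb E\big[c(t)\Lambda(t)-C\big]\Big]^+.
$$

We assume that the target level is affordable, which is the condition used in [1, Appendix B].

**Theorem 2.** *If $\bar\Lambda\,\mathbb E[c(t)]\le C$ for all $t$, then every policy obeying (2) satisfies*

$$
\mathrm{Vio}^{\rm S}(T)\le\frac C{1-\rho}\log\frac e{1-\rho}\qquad\text{for all }T.
$$

*Proof.* See Appendix A. ∎

For fixed $V$ and $\rho$, this improves the bound $O(\sqrt{VT+Vh})$ of [1, Theorem 3] to $O(1)$.

**Remark 2.** The hidden constant in that earlier bound must depend on $\rho$. Take $d=V=1$, an integer $\bar\Lambda$, $c(t)\equiv C/\bar\Lambda$, and $h=2T$. In round one, the objective of ACDPP is $p(1)=10B\psi(\Lambda(1))$, which strictly decreases over the positive integers. The policy therefore admits $\bar\Lambda h$ samples and spends $2CT$. Hence $\mathrm{Vio}^{\rm S}(T)\ge CT$, whereas $\sqrt{VT+Vh}=\sqrt{3T}$.

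### 4.3 Sharpness and Horizon-Dependent Parameters

Although (1) is stated for fixed parameters, [1, Remark 1] applies it with $V$ and $\rho$ depending on $T$. To decide when this is valid, define

$$
\Gamma(T)=10B\sum_{t=1}^T\big[\psi(\bar\Lambda t)-\psi(\bar Bt)\big].
$$

**Theorem 3.** *There is a constant $\kappa$, depending only on $D,\sigma,\eta,B,d,K,\bar B$, such that every admissible sequence satisfies*

$$
|\mathrm{Reg}(T)-\Gamma(T)|\le\kappa\,(h+\log T).\tag{10}
$$

*If $K=1$, then $\Gamma(T)=0$. If $K\ge2$, then as $T\to\infty$,*

$$
\Gamma(T)\sim20B\sqrt{d/\bar B}\,\big(\sqrt K-1\big)\sqrt{T\log T}.\tag{11}
$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $V$ and $\rho$ depend on $T$. Then ACDPP satisfies $\mathrm{Reg}(T)=O(T/V+h+\log T)$ if and only if $K=1$ or $\sqrt{T\log T}=O(T/V+h)$.*

*Proof.* By (10), the bound holds for $\mathrm{Reg}(T)$ exactly when it holds for $\Gamma(T)$. Now use $\Gamma=0$ for $K=1$, and (11) with $\log T=o(\sqrt{T\log T})$ for $K\ge2$. ∎

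For $K\ge2$, the elementary bound (6) therefore gives (1) in every parameter regime in which (1) is true. For $K=1$, (10) gives (1) uniformly in $V$ and $\rho$.

**Remark 3.** Let $K\ge2$, $V=T^\gamma$, and $\rho=1-T^{-\phi}$, with $\gamma,\phi\in(0,1)$. The regret rate $O(T^{1-\gamma}+T^\phi+\log T)$ asserted in [1, Remark 1] holds exactly when $\gamma<1/2$ or $\phi>1/2$. The conclusion that regret and cost violation are both sublinear survives in all cases, since Theorems 1 and 2 give

$$
\mathrm{Reg}(T)=O\big(\sqrt{T\log T}+T^\phi\big),\qquad\mathrm{Vio}^{\rm S}(T)=O(T^\phi\log T).
$$

The discrepancy comes from [1, Lemma 4], whose proof bounds $\Gamma(T)$ by $O(\log T)$. It treats $x\mapsto\sqrt{x(1+\log(1/(dx)))}$ as having a bounded Lipschitz constant near zero, where its derivative is in fact unbounded. By (11), that lemma fails for every $K\ge2$.

## 5 Conclusion

We have derived the regret guarantee of ACDPP from its admission interval and retention rule alone. The buffer deficit decays geometrically, and reuse reduces the effective sample size by a factor of at most $K$. For fixed $\rho$ and $K\ge2$, all admissible rules have regret $\Theta(\sqrt{T\log T})$ with the same leading constant. Explaining the advantage of adaptive admission observed experimentally in [1] will therefore require a study of the transient phase or of the actual population risk.

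## Appendix A: Proof of Theorem 2

The function $s\mapsto\rho^s/(1-\rho^s)$ is decreasing, and $\log(1/\rho)\ge1-\rho$. Hence

$$
\sum_{t\ge1}\frac{\rho^t}{1-\rho^t}\le\frac\rho{1-\rho}+\int_1^\infty\frac{\rho^s}{1-\rho^s}\,ds=h-1+\frac{\log h}{\log(1/\rho)}\le h\log(eh).\tag{12}
$$

By (2) and $c(t)\ge0$,

$$
\mathbb E[c(t)\Lambda(t)-C]\le\frac{C}{1-\rho^t}-C=\frac{C\rho^t}{1-\rho^t}.
$$

Summing over $t$ and applying (12) proves the theorem. ∎

## Appendix B: Proof of Theorem 3

All implied constants below depend only on the quantities listed in the theorem. Note that $0\le\psi\le1$, since $1+\log y\le y$, and that $\psi$ is nonincreasing on $[d,\infty)$. By (4),

$$
\mathrm{Reg}(T)-\Gamma(T)=\sum_{t\le T}\delta(t)+10B\sum_{t\le T}\big[g(t)-\psi(N(t))\big]+10B\sum_{t\le T}\big[\psi(N(t))-\psi(\bar\Lambda t)\big].
$$

We show that each of the three sums is $O(h+\log T)$ in absolute value.

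**Training sample size.** The upper endpoint in (2) gives

$$
(1-\epsilon_t)\,n(t)\le\bar B,\tag{13}
$$

and (3) gives $N_{\rm eff}(t)\ge t/K$. Thus $\bar B/n(t)-\bar B/N_{\rm eff}(t)\ge1-\epsilon_t-\bar BK/t$. By (5),

$$
\delta(t)\ge-f_0\Big(\epsilon_t+\frac{\bar BK}t\Big).
$$

Together with (8), this yields $\sum_{t\le T}|\delta(t)|=O(h+\log T)$.

**Reuse imbalance.** The Cauchy–Schwarz inequality gives $N_{\rm eff}(t)\le N(t)$. Each of the $N(t)-n(t)$ discarded samples was used $K$ times, so (3) also gives $N_{\rm eff}(t)\ge N(t)-n(t)$. Therefore

$$
0\le g(t)-\psi(N(t))\le\frac{N(t)}{N_{\rm eff}(t)}-1\le\min\Big\{K,\frac{Kn(t)}t\Big\}.
$$

The rounds $t<K+h$ contribute at most $K(K+h)$. In later rounds $\epsilon_t\le\rho^h\le1/e$, so $n(t)\le2\bar B$ by (13). These rounds contribute at most $2K\bar B\log(eT)$.

**Distinct-sample growth.** Put $k=\lceil h\rceil$ and $m=\lceil h\log(eh)\rceil$. Summing (2) and using (12) gives

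$$
\bar\Lambda(t-k)\le N(t)\le\bar\Lambda(t+m).
$$

For $j\in\mathbb Z$, let $v_j=\psi(\max\{\bar\Lambda j,d\})$. This sequence is nonincreasing and lies in $[0,1]$. For $t\ge d$ we have $N(t)\ge d$, and hence $v_{t+m}\le\psi(N(t))\le v_{t-k}$. In each round $t<d$, these inequalities fail by at most one. Summing and telescoping gives

$$
-d-\sum_{j=1}^mv_j\le\sum_{t=1}^T\big[\psi(N(t))-v_t\big]\le d+k.
$$

Since $v_j=O(\sqrt{\log(ej)/j})$ for $j\ge1$,

$$
\sum_{j=1}^mv_j=O\big(\sqrt{m\log(em)}\big)=O\big(\sqrt h\,\log(eh)\big)=O(h).
$$

Moreover, $v_t=\psi(\bar\Lambda t)$ for all $t\ge d/\bar\Lambda$, and the earlier terms differ by at most one each. The third sum is therefore $O(h)$, which proves (10).

**Leading term.** If $K=1$, then $\bar\Lambda=\bar B$ and $\Gamma(T)=0$. For any fixed $b>0$, we have $\psi(bt)\sim\sqrt{d\log t/(bt)}$, and comparison with an integral gives

$$
\sum_{t=1}^T\psi(bt)\sim2\sqrt{d/b}\,\sqrt{T\log T}.
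$$

For $K\ge2$, subtracting the case $b=\bar B$ from the case $b=\bar\Lambda=\bar B/K$ proves (11). ∎
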